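\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gt}{\widetilde{G}}
\newcommand{\Ct}{\widetilde{\mathcal{C}}}

\title{Inverse covariances of discrete graphical models:\\
A short proof via uncorrelated residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Loh and Wainwright on the inverse of the generalized covariance matrix of a discrete graphical model. We write down a list of uncorrelated residuals, each depending on a single clique of a triangulation, and expand them in the indicator statistics. After a change of signs, the matrix of coefficients is square and nonnegative. Invertibility, the vanishing blocks and the nonvanishing blocks are all read off from this one matrix, without convex duality, entropy, junction trees or a genericity argument. The proof also gives more: the entries asserted to be nonzero for almost all parameters are nonzero for all parameters, and their signs depend only on the sizes of the cliques involved.

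\medskip\noindent
\emph{Key words and phrases.} Graphical models, Markov random fields, inverse covariance matrices, triangulated graphs, Helmert contrasts.
\end{abstract}

\section{Introduction}

The graph of a Gaussian Markov random field is visible in the zeros of its inverse covariance matrix, and many procedures for graph selection depend on this fact. For discrete variables the correspondence generally fails. Loh and Wainwright~\cite{LW} restored it by triangulating the graph and enlarging the covariance matrix to include indicator statistics for every clique. Their main theorem says that the enlarged matrix is invertible, that the block of the inverse indexed by two cliques vanishes when no clique contains both, and that the remaining blocks are nonzero for almost all parameters.

The proof in~\cite{LW} passes through several layers of theory. Invertibility comes from the minimality of an exponential family. Legendre duality identifies the inverse with the Hessian of the negative entropy, and the junction tree theorem splits the entropy into clique terms minus separator terms. These terms are then expressed in mean parameters and differentiated. Since they enter with opposite signs, nonvanishing is a separate matter, which is treated by a brief genericity argument. Related closed forms for asymptotic variances in decomposable log-linear models go back to Lee~\cite{Lee}; see also Lauritzen~\cite{Lau}. Recently, Zhou and Zhang~\cite{ZZ} characterized a single conditional independence between binary vectors by the block diagonality of a Schur complement, using the linearity of conditional expectations in interaction terms. Applied across clique separators, this idea explains the zero blocks, but it does not address the nonzero ones.

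In this paper, we obtain the whole theorem from one change of variables. We reveal the coordinates one at a time and record the resulting prediction errors, or residuals. These are uncorrelated, and there are exactly as many of them as there are indicator statistics. Each entry of the inverse is therefore a sum with one term per residual, and it turns out that no two terms have opposite signs. To decide whether an entry is zero, it is then enough to ask whether some residual involves both statistics. The only result we quote is the existence of a perfect ordering of a triangulated graph.

The ingredients have precedents. Helton, Lasserre and Putinar~\cite{HLP} locate zeros of an inverse moment matrix by factoring it through the coefficients of orthonormal polynomials, and we use the same matrix identity. The Gaussian analog of our construction is recursive regression along a perfect ordering, as in Wermuth~\cite{Wer}. For binary Bayesian networks, our residuals and the fact that they are uncorrelated appear in Cheng et al.~\cite{CDKS}; see also the Fourier basis of Heidari and Khardon~\cite{HK}. The same orthogonality underlies the block diagonal Fisher information of conditional parametrizations~\cite{CM}. For more than two states we use weighted Helmert contrasts~\cite{Lan}. What we add is the application of these residuals to the generalized covariance matrix, and the observation that their coefficients have a sign pattern that rules out cancellation.

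Section~\ref{SecSetup} fixes notation and carries out the argument for a chain on three nodes. Section~\ref{SecMain} states the theorem and a quantitative corollary, with the proof of the theorem in Section~\ref{SecProof}. Section~\ref{SecDisc} contains closing remarks.

\section{Background and setup}\label{SecSetup}

We first describe the models and the one fact about graphs that we need, and then turn to an example.

\subsection{Discrete graphical models}

Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,p\}$. A \emph{clique} is a nonempty set of pairwise adjacent vertices, not necessarily maximal, and $\mathcal{C}$ denotes the set of cliques of $G$. Fix $m\ge2$, and put $\X=\{0,1,\dots,m-1\}$ and $\X_0=\X\setminus\{0\}$. For a nonempty set $A\subseteq V$ and a configuration $J\in\X_0^A$, let $\I_{A;J}(x)=\I\{x_A=J\}$. As in~\cite{LW}, the random vector $X\in\X^p$ has distribution
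\begin{equation}\label{EqnModel}
q_\theta(x)\;\propto\;\exp\Biggl\{\sum_{C\in\mathcal{C}}\ \sum_{J\in\X_0^C}\theta_{C;J}\,\I_{C;J}(x)\Biggr\},
\end{equation}
with real parameters $\theta_{C;J}$. We use only that $q_\theta$ is proportional to a product of strictly positive functions, each depending on the variables in one clique.

\subsection{Triangulations and perfect orderings}\label{SecOrder}

A graph is \emph{triangulated} if each of its cycles of length at least four has a chord. A \emph{triangulation} of $G$ is a triangulated graph $\Gt$ obtained from $G$ by adding edges (possibly none). Writing $\Ct$ for the set of cliques of $\Gt$, the \emph{generalized covariance matrix} is
\[
\Sigma:=\cov\bigl(\Psi(X;\Ct)\bigr),\qquad\text{where}\quad
\Psi(X;\Ct):=\bigl(\I_{A;J}(X):\ A\in\Ct,\ J\in\X_0^A\bigr).
\]

By a classical result of Dirac~\cite{Dir} and Fulkerson and Gross~\cite{FG}, the vertices of a triangulated graph $\Gt$ can be numbered so that each set of earlier neighbors
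\[
P_s:=\{t<s:\ t\text{ is adjacent to }s\text{ in }\Gt\}
\]
is a clique or is empty. We fix such a \emph{perfect ordering} and write $C_s:=P_s\cup\{s\}$. It is immediate that
\begin{equation}\label{EqnTop}
\text{a set $A$ with largest element $s$ is a clique of $\Gt$ if and only if $A\subseteq C_s$.}
\end{equation}

\subsection{Residuals in a small example}

\begin{example}\label{ExChain}
Take binary variables on the chain $1-2-3$. There are five statistics, namely $X_1$, $X_2$, $X_3$, $X_1X_2$ and $X_2X_3$. Set
\[
a=\Prob(X_1=1),\qquad b_y=\Prob(X_2=1\mid X_1=y),\qquad c_y=\Prob(X_3=1\mid X_2=y),
\]
and substitute $z_t=-X_t$. Up to sign, each of the five variables
\[
a+z_1,\qquad (1+z_1)(b_0+z_2),\qquad z_1(b_1+z_2),\qquad (1+z_2)(c_0+z_3),\qquad z_2(c_1+z_3)
\]
is the error in predicting one coordinate from the past, restricted to one value of the preceding coordinate (if any). Their covariance matrix $\Lambda$ is therefore diagonal. Their coefficients on $Z=(z_1,z_2,z_3,z_1z_2,z_2z_3)$ form the rows of
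\[
W=\begin{bmatrix}
1&0&0&0&0\\
b_0&1&0&1&0\\
b_1&0&0&1&0\\
0&c_0&1&0&1\\
0&c_1&0&0&1
\end{bmatrix}.
\]
From $W\cov(Z)W^T=\Lambda$ we get $\cov(Z)^{-1}=W^T\Lambda^{-1}W$. As $W$ is nonnegative, an entry of this matrix is positive when the supports of the two corresponding columns of $W$ meet, and is zero otherwise. The supports meet exactly when both statistics live on the edge $\{1,2\}$ or both live on the edge $\{2,3\}$.
\end{example}

\section{Generalized covariance matrices and sign structure}\label{SecMain}

We now show that the pattern of Example~\ref{ExChain} persists for every triangulation and every number of states. For a matrix $\Gamma$ indexed like $\Sigma$ and cliques $A,B\in\Ct$, let $\Gamma(A,B)$ be the block with entries $\Gamma_{(A,J),(B,K)}$, where $J\in\X_0^A$ and $K\in\X_0^B$.

\subsection{Zeros and signs of the inverse}

\begin{theorem}[Block structure and signs]\label{ThmMain}
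Let $X$ have distribution~\eqref{EqnModel} for an arbitrary parameter $\theta$, and let $\Gt$ be any triangulation of $G$. Then $\Sigma$ is invertible, and $\Gamma=\Sigma^{-1}$ satisfies the following for all $A,B\in\Ct$:
\begin{enumerate}
\item[\textup{(a)}] If no maximal clique of $\Gt$ contains both $A$ and $B$, then $\Gamma(A,B)=0$.
\item[\textup{(b)}] If some maximal clique of $\Gt$ contains both $A$ and $B$, then every entry of $\Gamma(A,B)$ is nonzero, with sign $(-1)^{|A|+|B|}$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of~\cite{LW}, where part~(b) is stated for Lebesgue-almost all $\theta$ and without the sign. Since our exceptional set is empty, it does not matter whether ``almost all'' is understood in the parameter space of $G$ or in the larger one of $\Gt$.

The nonzero entries are in fact bounded away from zero, uniformly in $\theta$:

\begin{corollary}[Size of the entries]\label{CorSize}
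In case \textup{(b)} of Theorem~\ref{ThmMain}, every entry of $\Gamma(A,B)$ has absolute value at least $1/\Prob(X_{A\cup B}=0)$, and hence greater than one.
\end{corollary}

The bound is attained in Example~\ref{ExChain} with $A=\{1\}$ and $B=\{2\}$. We prove it in Section~\ref{SecProofCor}.

\subsection{Proof of Theorem~\ref{ThmMain}}\label{SecProof}

Throughout, cliques are those of $\Gt$, and the vertices are numbered as in Section~\ref{SecOrder}. We begin with the standard observation that
\begin{equation}\label{EqnPast}
\text{the conditional law of $X_s$ given $X_1,\dots,X_{s-1}$ depends only on $X_{P_s}$.}
\end{equation}
Indeed, suppose that the law of $(X_1,\dots,X_s)$ is proportional to a product of positive clique functions, as it is for $s=p$. By~\eqref{EqnTop}, the factors involving $x_s$ depend only on $x_{C_s}$, which gives~\eqref{EqnPast} for this $s$. Summing their product over $x_s$ leaves a positive function of $x_{P_s}$, so the supposition passes to $s-1$.

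\paragraph{Uncorrelated residuals.}
For each triple $\alpha=(s,y,j)$ with $s\in V$, $y\in\X^{P_s}$ and $j\in\X_0$, let $b_\alpha:=\Prob(X_s=j\mid X_{P_s}=y,\,X_s\le j)\in(0,1)$, and define
\begin{equation}\label{EqnRes}
R_\alpha:=(-1)^{\|y\|_0}\;\I\{X_{P_s}=y\}\,\bigl(b_\alpha\,\I\{X_s\le j\}-\I\{X_s=j\}\bigr).
\end{equation}
Here $\|y\|_0$ is the number of nonzero entries of $y$. (If $P_s$ is empty, there is a single empty configuration $y$, and $X_{P_s}=y$ always holds.)

By~\eqref{EqnPast} and the choice of $b_\alpha$, we have $\E[R_\alpha\mid X_1,\dots,X_{s-1}]=0$. So $R_\alpha$ has mean zero and is uncorrelated with the residuals of all earlier vertices. Now let $R_{s,y',j'}$ be a different residual of the same vertex, with $j'\ge j$. Either $y'\ne y$ or $j'>j$, and in both cases $R_{s,y',j'}$ is constant on the event $\{X_{P_s}=y,\,X_s\le j\}$, outside which $R_\alpha$ vanishes. The product of the two residuals is thus a constant multiple of $R_\alpha$, and has mean zero. Hence $\Lambda:=\cov(R)$ is diagonal. Its diagonal entries are positive because $q_\theta>0$.

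\paragraph{Nonnegative coefficients.}
Put $z_{t;k}:=-\I\{X_t=k\}$ for $k\in\X_0$, and let $Z$ be the vector of signed statistics
\[
Z_{A;J}:=\prod_{t\in A}z_{t;J_t}=(-1)^{|A|}\,\I_{A;J}(X),\qquad A\in\Ct,\ J\in\X_0^A.
\]
Since $\I\{X_t\le i\}=1+\sum_{k>i}z_{t;k}$ for every $i\in\X$, definition~\eqref{EqnRes} reads
\begin{equation}\label{EqnExpand}
R_\alpha=\Bigl(b_\alpha+z_{s;j}+b_\alpha\sum_{k>j}z_{s;k}\Bigr)
\prod_{t\in P_s:\,y_t=0}\Bigl(1+\sum_{k>0}z_{t;k}\Bigr)
\prod_{t\in P_s:\,y_t\ne0}z_{t;y_t}.
\end{equation}
There is one factor for each vertex of the clique $C_s$. Multiplying out gives $R=w+WZ$, for a constant vector $w$ and a matrix $W$ with three evident properties:
\begin{enumerate}
\item[(i)] all entries of $W$ are nonnegative;
\item[(ii)] row $(s,y,j)$ is zero in column $(A,J)$ unless $A\subseteq C_s$;
\item[(iii)] row $(s,0,1)$ is positive in every column $(A,J)$ with $A\subseteq C_s$.
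\end{enumerate}
Moreover, $W$ is square. For fixed $s$, a pair $(y,j)$ is a configuration on $C_s$ that is nonzero at $s$. Recording its support $A$ and its values $J$ on $A$ matches these pairs, by~\eqref{EqnTop}, one-to-one with the columns $(A,J)$ such that $\max A=s$.

\paragraph{Reading off the inverse.}
We have $W\cov(Z)W^T=\Lambda$, with $W$ square and $\Lambda$ invertible. Therefore $W$ and $\cov(Z)$ are invertible, and $\cov(Z)^{-1}=W^T\Lambda^{-1}W$. Undoing the change of signs, $\Sigma$ is invertible and
\begin{equation}\label{EqnKey}
(-1)^{|A|+|B|}\;\Gamma_{(A,J),(B,K)}=\sum_\alpha\frac{W_{\alpha,(A,J)}\,W_{\alpha,(B,K)}}{\var(R_\alpha)}.
\end{equation}
In case~(a), no $C_s$ contains $A\cup B$, so every term is zero by~(ii). In case~(b), $A\cup B$ is a clique, so it lies in $C_s$ for $s=\max(A\cup B)$. Every term is nonnegative by~(i), and the term $\alpha=(s,0,1)$ is positive by~(iii). \qed

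\subsection{Proof of Corollary~\ref{CorSize}}\label{SecProofCor}

We estimate the term $\alpha=(s,0,1)$ of~\eqref{EqnKey}, where $s=\max(A\cup B)$. By symmetry we may assume $s\in A$. Renaming the nonzero states of $X_s$ only permutes the statistics within each block, so we may also assume $J_s=1$. Then~\eqref{EqnExpand} gives $W_{\alpha,(A,J)}=1$ and $W_{\alpha,(B,K)}\ge b_\alpha$, while~\eqref{EqnRes} gives
\[
\var(R_\alpha)=b_\alpha(1-b_\alpha)\,\Prob(X_{P_s}=0,\,X_s\le1)=b_\alpha\,\Prob(X_{C_s}=0).
\]
The term is therefore at least $1/\Prob(X_{C_s}=0)\ge1/\Prob(X_{A\cup B}=0)$, and the other terms are nonnegative. \qed

\section{Discussion}\label{SecDisc}

The three assertions in the theorem of Loh and Wainwright correspond to three features of the matrix $W$. It is square, which gives invertibility. Each row is confined to a clique, which gives the zero blocks. Its entries are nonnegative, so one positive term in~\eqref{EqnKey} suffices for a nonzero entry. Minimality of the exponential family is a consequence of the argument rather than an input to it.

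Theorem~\ref{ThmMain} also shows that the support and signs of $\Gamma$ are determined by the triangulation alone. They are the same at $\theta=0$ as at any other parameter, so they do not distinguish the edges of $G$ from those added to form $\Gt$. This rigidity depends on including all cliques. It does not extend to the smaller matrices used for graph selection in~\cite{LW}, such as the ordinary covariance matrix of a binary tree model, whose inverse is diagonal at $\theta=0$.

\end{document}
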